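# The Noise Determines the Target: A Short Proof of No Free Lunch for Noise Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The No Noisy Free Lunch theorem of Magdon-Ismail says that, under a uniform prior on target functions with a large range, a finite data set leaves a prior on the noise distribution almost unchanged. We give a short proof by conditioning on the noise values. Observing the data is then equivalent to observing one nearly certain event, and the theorem follows from Bayes' rule. The proof needs no lemmas and does not use independence of the noise values.

**Keywords:** No Free Lunch, Noise Prediction, Uniform Prior, Conditioning.

**If the noise values were revealed, what would be left to chance?**

| | noise | outputs | required target values |
|---|---|---|---|
| (a) | $(0,0,0)$ | $(1,2,3)$ | $(1,2,3)$ |
| (b) | $(4,-3,5)$ | $(1,2,3)$ | $(-3,5,-2)$ |

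*A uniformly chosen target with values in $\{-5,\dots,5\}$ meets either requirement with probability $11^{-3}$.*

Figure 1: Two explanations of the same three outputs.

## 1 Introduction

No Free Lunch theorems describe what cannot be learned when all target functions are equally likely (Wolpert, 1996). The No Noisy Free Lunch (NNFL) theorem adds the noise distribution to this list (Magdon-Ismail, 2000, theorem 4.8). Its original proof, the only earlier one known to us, fixes the target and asks how probable the required noise is. The answer varies with the target, so it has to be summed over the function space, factored and estimated.

Here we fix the noise and ask how probable the required target values are. As figure 1 suggests, the answer is always the same, provided that those values are in range. All that the data reveal about the noise is therefore that the values are in range, which was nearly certain beforehand.

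The device is an old one. On a finite group it is the one-time pad argument (Shannon, 1949), also called the crypto lemma (Forney, 2004, lemma 2). Magdon-Ismail makes a related remark about symmetric channels in the case of cyclic noise. Solving for the unknown in terms of the noise is the basis of structural and fiducial inference (Fraser, 1968), (Dawid & Stone, 1982), where one also conditions on the existence of a solution (Hannig, 2009). That this can shorten the calculation of a Bayesian posterior is pointed out in (Taraldsen & Lindqvist, 2013), and limits of posteriors under increasingly flat priors are studied in (Stone, 1970). Our contribution is to apply the device to the NNFL theorem, threshold included.

Section 2 works through a small example and section 3 fixes the model. Section 4 treats boolean, cyclic and thresholded noise in turn. The main result is theorem 4.4, whose proof depends only on section 3. Section 5 compares the two proofs, and the appendix examines the hypotheses.

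## 2 An Example Using One Data Point

Let the target value be uniform on $\{-2,\dots,2\}$, and suppose that target plus noise is observed to be $1$.

| noise value | $-2$ | $-1$ | $0$ | $1$ | $2$ |
|---|---|---|---|---|---|
| required target value | $3$ | $2$ | $1$ | $0$ | $-1$ |
| its probability | $0$ | $1/5$ | $1/5$ | $1/5$ | $1/5$ |

The observation excludes the noise value $-2$ and treats the other four alike. Suppose that "no noise" and "noise uniform on $\{-2,\dots,2\}$" start with equal probability. The first hypothesis keeps all of its weight and the second keeps four fifths, so the posterior is $(5/9,4/9)$. If we widen the range of the target to $\{-3,\dots,3\}$, none of the five values is excluded, and the posterior is $(1/2,1/2)$.

## 3 Problem Set Up

We use the discretized model of (Magdon-Ismail, 2000). The input space $\mathcal X$ is a finite grid. Outputs are measured in units of their grid spacing, so the output space is

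$$\mathcal Y=\{-C,-C+1,\dots,C\},\qquad N_y=|\mathcal Y|.$$

The target $f$ is uniform over all functions $\mathcal X\to\mathcal Y$. Equivalently, its values at different inputs are independent and uniform on $\mathcal Y$.

A noise distribution $\mathbf P=(P_i)_{i\in\mathbb Z}$ is drawn from a prior $g$. Here $g(\mathbf P)$ may be a probability mass or a density with respect to any reference measure, and the support of $g$ is the set where it is positive. Given $\mathbf P$, each component of the noise vector $\mathbf n=(n_1,\dots,n_l)$ has distribution $\mathbf P$. The components are independent in the original model, but we do not require this. The pair $(\mathbf P,\mathbf n)$ is independent of $f$.

The data set $\mathcal D=\{\mathbf x_\alpha,y_\alpha\}_{\alpha=1}^l$ consists of $l\ge1$ given distinct inputs and their observed outputs. Distinctness is implicit in equation (8) of the original paper, and the theorem is false without it (section 6.2). We also write $\mathcal D$ for the event that these outputs are observed. The posterior is

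$$g(\mathbf P|\mathcal D)=g(\mathbf P)\,\frac{\Pr[\mathcal D|\mathbf P]}{\Pr[\mathcal D]}.\tag{1}$$

## 4 No Free Lunch by Conditioning on the Noise

### 4.1 Boolean Functions

Take $\mathcal Y=\{0,1\}$ instead, with outputs $f(\mathbf x_\alpha)+n_\alpha$ modulo $2$.

**Theorem 4.1** *For boolean functions and any prior $g$, $g(\mathbf P|\mathcal D)=g(\mathbf P)$.*

This is the case $N_y=2$ of the next theorem.

### 4.2 Functions with More Output Values

#### 4.2.1 Cyclic Noise

Identify $\mathcal Y$ with the integers modulo $N_y$, and let the outputs be $f(\mathbf x_\alpha)+n_\alpha$ modulo $N_y$.

**Theorem 4.2** *For cyclic noise and any prior $g$, $g(\mathbf P|\mathcal D)=g(\mathbf P)$.*

PROOF: Given $\mathbf P$ and $\mathbf n$, the event $\mathcal D$ prescribes $l$ values of $f$, so it has probability $N_y^{-l}$. Hence the ratio in (1) is $1$. ■

#### 4.2.2 Thresholded Additive Noise

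Now the output is the integer $f(\mathbf x_\alpha)+n_\alpha$, replaced by the nearer of $\pm C$ if it lies outside $\mathcal Y$. The data and the law of $(\mathbf P,\mathbf n)$ stay fixed as $C$ grows. The hypothesis on the prior is that of definitions 4.5–4.7 of the original paper, stated in one step.

**Definition 4.3** *The prior $g$ is totally bounded if for every $\delta>0$ there is an integer $\eta\ge0$ such that $\sum_{|i|>\eta}P_i<\delta$ for all $\mathbf P$ in its support.*

**Theorem 4.4 (NNFL; Magdon-Ismail, 2000)** *Suppose that $g$ is totally bounded and $0<\epsilon<1$. There is a $C^*>0$ such that, for every $C\ge C^*$ and every $\mathbf P$,*

$$(1-\epsilon)\,g(\mathbf P)\le g(\mathbf P|\mathcal D)\le\frac{g(\mathbf P)}{1-\epsilon}.\tag{2}$$

*In particular, $g(\mathbf P|\mathcal D)\to g(\mathbf P)$ as $C\to\infty$.*

PROOF: Take $\eta$ from definition 4.3 with $\delta=\epsilon/l$, and let $C\ge C^*=\max_\alpha|y_\alpha|+\eta+1$. Let $E$ be the event that $y_\alpha-n_\alpha\in\mathcal Y$ for all $\alpha$. It can fail only if some $|n_\alpha|>\eta$. By the union bound, $\Pr[E|\mathbf P]\ge1-\epsilon$ on the support of $g$, and hence $\Pr[E]\ge1-\epsilon$.

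No $y_\alpha$ equals $\pm C$, so $\mathcal D$ occurs exactly when $f(\mathbf x_\alpha)=y_\alpha-n_\alpha$ for all $\alpha$. Since $f$ is uniform,

$$\Pr[\mathcal D|\mathbf P,\mathbf n]=N_y^{-l}\,\mathbf 1_E,\tag{3}$$

where $\mathbf 1_E$ is the indicator of $E$. Averaging (3) and cancelling the constant in (1) gives

$$g(\mathbf P|\mathcal D)=g(\mathbf P)\,\frac{\Pr[E|\mathbf P]}{\Pr[E]}.\tag{4}$$

Wherever $g(\mathbf P)>0$, the numerator and denominator both lie in $[1-\epsilon,1]$. This proves (2). ■

## 5 Discussion

The original proof writes the likelihood for each target as a product, sums over all targets, and factors the result into $l$ sums (its equations (7) and (8)). Its lemma 4.4 reindexes each sum, separates two tails, and recombines the $l$ estimates by Bernoulli's inequality. That lemma is then made uniform in $\mathbf P$ and inserted into Bayes' rule.

Both proofs use the tail hypothesis and finish with Bayes' rule. The computation in between is replaced here by a union bound and by (3), which is read off from the definition of a uniform target. For independent noise, the original product of sums equals $\Pr[E|\mathbf P]$. Once it is recognized as the probability of one event, there is no need to derive the product or to estimate its factors.

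This is why independence can be dropped. The factorization requires it, whereas the proof above gives the same $C^*$ for arbitrarily correlated noise values. Equation (4) also identifies the edge effect exactly: it says that $g(\mathbf P|\mathcal D)=g(\mathbf P|E)$. A learner with a uniform prior discards the noise vectors that would put the target out of range, and leaves the relative weights of all others as they were.

## 6 Appendix

The results below show what the hypotheses of theorem 4.4 contribute. They are not used in its proof.

Write $M=\max_\alpha|y_\alpha|$. The derivation of (4) needs only $C>M$ and $\Pr[E]>0$. As $C$ grows, the events $E$ increase, and every noise vector eventually belongs to them. Thus, for any prior and every $\mathbf P$,

$$\Pr[E|\mathbf P]\to1\quad\text{and}\quad\Pr[E]\to1.\tag{5}$$

### 6.1 Priors That Are Not Totally Bounded

**Theorem 6.1** *For any prior, $g(\mathbf P|\mathcal D)\to g(\mathbf P)$ for every $\mathbf P$. For each $0<\epsilon<1$, the upper bound in (2) holds for all $\mathbf P$ once $C$ is large enough. The same is true of the lower bound if and only if $g$ is totally bounded.*

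PROOF: The limit and the upper bound follow from (4), (5) and $\Pr[E|\mathbf P]\le1$. Theorem 4.4 gives the lower bound for totally bounded priors.

Conversely, given $\epsilon$, choose $C>M$ so large that the lower bound holds and $\Pr[E]\ge1-\epsilon$. By (4), $\Pr[E|\mathbf P]\ge(1-\epsilon)^2$ throughout the support. Since $E$ implies $|n_1|\le C+M$, every $\mathbf P$ in the support satisfies

$$\sum_{|i|>C+M}P_i\le1-(1-\epsilon)^2<2\epsilon.$$

As $\epsilon$ is arbitrary, $g$ is totally bounded. ■

### 6.2 Repeated Inputs

Now allow inputs to repeat. Let $R$ be the event that $n_\alpha-n_\beta=y_\alpha-y_\beta$ whenever $\mathbf x_\alpha=\mathbf x_\beta$.

**Theorem 6.2** *For any prior with $\Pr[R]>0$,*

$$\lim_{C\to\infty}g(\mathbf P|\mathcal D)=g(\mathbf P)\,\frac{\Pr[R|\mathbf P]}{\Pr[R]}.$$

PROOF: Suppose that there are $k$ distinct inputs and $C>M$. The requirements $f(\mathbf x_\alpha)=y_\alpha-n_\alpha$ can be met exactly on $E\cap R$, where they prescribe $k$ values of $f$. Hence $\Pr[\mathcal D|\mathbf P,\mathbf n]=N_y^{-k}\mathbf 1_{E\cap R}$. Average, substitute in (1), and apply (5). ■

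For example, two different outputs at one input give the noiseless distribution posterior probability zero. The inputs in theorem 4.4 must therefore be assumed distinct.

## References

Dawid, A. P., & Stone, M. (1982). The functional-model basis of fiducial inference. *Annals of Statistics*, *10*(4), 1054–1067.

Forney, G. D., Jr. (2004). On the role of MMSE estimation in approaching the information-theoretic limits of linear Gaussian channels: Shannon meets Wiener. arXiv:cs/0409053.

Fraser, D. A. S. (1968). *The structure of inference.* New York: Wiley.

Hannig, J. (2009). On generalized fiducial inference. *Statistica Sinica*, *19*, 491–544.

Magdon-Ismail, M. (2000). No free lunch for noise prediction. *Neural Computation*, *12*(3), 547–564. Statement and equation numbers refer to the manuscript of November 20, 1999.

Shannon, C. E. (1949). Communication theory of secrecy systems. *Bell System Technical Journal*, *28*(4), 656–715.

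Stone, M. (1970). Necessary and sufficient condition for convergence in probability to invariant posterior distributions. *Annals of Mathematical Statistics*, *41*(4), 1349–1353.

Taraldsen, G., & Lindqvist, B. H. (2013). Fiducial theory and optimal inference. *Annals of Statistics*, *41*(1), 323–341.

Wolpert, D. H. (1996). The lack of a priori distinctions between learning algorithms. *Neural Computation*, *8*(7), 1341–1390.
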